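# A short-step interior-point algorithm for sufficient LCPs whose iteration bound depends on the rank of the matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a deterministic interior-point algorithm (IPA) for linear complementarity problems (LCPs) with a $\mathcal P_*(\kappa)$-matrix of order $n$ and rank $r$. It needs the value $\kappa$ and a strictly feasible point. Up to factors polylogarithmic in $n$, it finds an $\varepsilon$-solution in $O((1+\kappa)\sqrt r\,\mathcal L)$ Newton-type steps, each of which costs $O(nr^2)$ real arithmetic operations. Here $\mathcal L$ is logarithmic in $\kappa$, in the required reduction of the gap and in the imbalance of the starting point. Thus the rank replaces the dimension in the bound of Darvay, Illés and Majoros, and the $\sqrt{\text{rank}}$ bound of Lee and Sidford extends from linear optimization to sufficient LCPs. Apart from logarithms, this is also below the recent bound of Ma, Végh and Vladu when $r\ll n$ and $(1+\kappa)r\ll n^{9/4}$. For matrices of full rank there is no gain. The algorithm follows the central path of a linear problem whose objective is a running average of gradients of the complementarity gap.

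**Keywords** Interior-point algorithm · Sufficient linear complementarity problem · Self-concordant barrier · Lewis weights · Iteration complexity

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for vectors $x,s\in\mathbb R^n$ with
$$-Mx+s=q,\qquad xs=0,\qquad x,s\ge0, \tag{1}$$
where $xs$ is the componentwise product. We write $\mathcal F$ for the set of nonnegative solutions of the linear equations, and $\mathcal F^+$ for the positive ones. An *$\varepsilon$-solution* is a point of $\mathcal F^+$ with $x^Ts\le\varepsilon$.

Sufficient matrices were defined by Cottle et al. [3]. Väliaho [15] showed that they are exactly the matrices that belong, for some $\kappa\ge0$, to the class $\mathcal P_*(\kappa)$ of Kojima et al. [10]. Membership in this class means that
$$x^TMx\ \ge\ -4\kappa\sum_{i=1}^n\max\{0,\,x_i(Mx)_i\}\qquad\text{for all }x\in\mathbb R^n. \tag{2}$$
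The least such $\kappa$ is the *handicap* of $M$. It may be exponential in $n$ [6], and it is at most $2^{O(L)}$ for a rational matrix of encoding length $L$ [7].

Kojima et al. [10] solved $\mathcal P_*(\kappa)$-LCPs in $O((1+\kappa)\sqrt n\,L)$ iterations. Darvay, Illés and Majoros [5] applied the algebraically equivalent transformation of the central path [4] with the function $t-\sqrt t$. Starting near the $\hat\mu$-center, their full-Newton step method needs
$$O\Big((1+\kappa)\sqrt n\,\log\frac{n\hat\mu}{\varepsilon}\Big) \tag{3}$$
iterations. Two recent papers improved the dependence on $\kappa$. E.-Nagy and Végh [7] replaced the handicap by its infimum over row scalings, at a polynomial cost in the input size. Ma, Végh and Vladu [12] reduce the gap by a constant factor in
$$O\big(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\}\big) \tag{4}$$
iterations. Neither result lowers the factor $\sqrt n$.

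For linear optimization (LO), Lee and Sidford [11] replaced $\sqrt n$ by the square root of the rank of the constraint matrix, up to logarithmic factors. We know of no counterpart for sufficient LCPs. The difficulty is that their barrier is not separable. The analysis of $\mathcal P_*(\kappa)$-LCPs compares products coordinate by coordinate, and even the nonsingularity of the Newton system is derived from the fact that a *diagonal* matrix is added to $M$.

We prove such a counterpart. Let $r=\operatorname{rank}M$. From the starting point used in (3), our algorithm needs
$$O\Big((1+\kappa)\sqrt r\,\log^5 n\,\log\frac{n(2+\kappa)\hat\mu}{\varepsilon}\Big) \tag{5}$$
Newton-type steps. Up to polylogarithmic factors a step costs $O(nr^2)$ operations, as does a classical Newton step that exploits the rank. Any other strictly feasible starting point changes only the last logarithm. Apart from logarithms, (5) is smaller than both terms of (4) if $r\ll n$ and $(1+\kappa)r\ll n^{9/4}$. Outside this range we do not improve (4).

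Low rank occurs, for instance, in
$$M=\begin{pmatrix}0&U\\-V^T&0\end{pmatrix},$$
where $U$ and $V$ have $d$ columns, so that $r\le2d$. The case $U=V$ is LO with $d$ variables. The matrix stays sufficient if the vectors $(Uy,y)$ and $(Vy,y)$ run through the same sign patterns. Indeed, the products $x_i(Mx)_i$ then have the signs of numbers with sum zero, and the same holds for $M^T$. Our result needs no such structure.

The algorithm minimizes the nonconvex gap over a projection of $\mathcal F$ of dimension at most $2r+1$. Several ingredients have earlier sources. The barrier is that of [11]. Lemma 1(i) is a quantitative form of the fact that stationary points of the gap solve the LCP [3]. Ye [16] used barriers to approach stationary points of nonconvex quadratic problems. Our iteration is an inexact Bregman proximal step [2], and we analyse it through an averaged sequence of Frank–Wolfe type [9]; for convex problems, a related correspondence appears in [1]. The main new point is that this sequence converges at a rate depending only on $\kappa$ and the step size, while the nonconvex centering problems need few steps on average.

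Section 2 introduces the reduced problem and the Newton system. Section 3 states the IPA and analyses it for an arbitrary self-concordant barrier. Section 4 supplies the barrier and proves (5), and Section 5 concludes. Notation and the known results that we use are collected in the Appendix.

## 2 Newton system for the averaged central path equation

Throughout, $n\ge2$, $M\in\mathcal P_*(\kappa)$ has rank $r\ge1$, and $(x^0,s^0)\in\mathcal F^+$ is given. We put
$$\Lambda=4\kappa+2,\qquad g_0=(x^0)^Ts^0,\qquad \chi=\frac{g_0}{\min_i x_i^0s_i^0}\ \ge n,$$
and assume $0<\varepsilon\le g_0$.

### 2.1 Reducing the dimension

Let $A\in\mathbb R^{n\times m}$ have independent columns, and let its range contain $q$ and the ranges of $M$ and $M^T$. We can take $m\le\min\{n,2r+1\}$. Then $M=ACA^T$ and $q=Aa$ for suitable $C$ and $a$. For $p=A^Tx$ and $s=Mx+q$ we have
$$s=A(Cp+a),\qquad x^Ts=g(p):=p^T(Cp+a).$$
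Consider the dual pair of cones
$$\mathcal K=\{A^Tx: x\ge0\},\qquad \mathcal K^*=\{\eta: A\eta\ge0\}.$$
The positive vector $s^0$ lies in the range of $A$. Hence $A$ has no zero row, and both cones are pointed and have interior points. The set
$$\mathcal Q=\{p\in\mathcal K: Cp+a\in\mathcal K^*\}$$
is the image of $\mathcal F$ under $(x,s)\mapsto A^Tx$, and its interior is the image of $\mathcal F^+$. In particular, $g\ge0$ on $\mathcal Q$ and $p^0:=A^Tx^0\in\operatorname{int}\mathcal Q$.

The $\mathcal P_*(\kappa)$ property enters the analysis only through the next lemma.

**Lemma 1** *Write $y(p)=1+g(p)/g_0$.*

*(i) For every $p\in\operatorname{int}\mathcal Q$ there is $p'\in\operatorname{int}\mathcal Q$ with $g(p')\le g(p)$ and $\nabla g(p)^T(p'-p)\le-g(p)/\Lambda$.*

*(ii) If $p$ is a convex combination of points $z^i\in\mathcal Q$, then $y(p)\le\Lambda\max_i y(z^i)$.*

*(iii) Every $p\in\mathcal Q$ satisfies*
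$$p^0-\frac{p-p^0}{\chi\Lambda y(p)}\in\mathcal Q,\qquad |\nabla g(p^0)^T(p-p^0)|\le\Lambda y(p)g_0 .$$

*Proof* Let $p,p'$ be the images of $(x,s),(x',s')\in\mathcal F$, and put $\pi=(x'-x)(s'-s)$. Since $g$ is quadratic,
$$\nabla g(p)^T(p'-p)=g(p')-g(p)-e^T\pi=x^Ts'+s^Tx'-2g(p). \tag{6}$$

(i) Take $(x,s)\in\mathcal F^+$ and $t=1-1/\Lambda$. By Lemma 7 we can choose $(x',s')\in\mathcal F^+$ with $x's'=t^2xs$. The inequality of arithmetic and geometric means gives $xs'+x's\ge2t\,xs$, so $\pi\le(1-t)^2xs$. By (2) and (6),
$$\nabla g(p)^T(p'-p)\le\big(t^2-1+4\kappa(1-t)^2\big)g(p)=\Big(-\frac2\Lambda+\frac{1+4\kappa}{\Lambda^2}\Big)g(p)\le-\frac{g(p)}{\Lambda}.$$

(ii) For any two feasible points we have $\pi\le xs+x's'$. Thus (2) yields
$$0\le x^Ts'+s^Tx'\le(1+4\kappa)\big(g(p)+g(p')\big). \tag{7}$$
Expand the gap of a convex combination and apply (7) to each pair of points. This gives $g(p)\le(1+4\kappa)\max_i g(z^i)$.

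(iii) By (7), $\sigma:=(x^0)^Ts+(s^0)^Tx$ lies in $[0,\Lambda y(p)g_0]$. So does $2g_0$, and the second claim follows from (6). Moreover, $x_i/x_i^0$ and $s_i/s_i^0$ are at most $\sigma/(x_i^0s_i^0)\le\chi\Lambda y(p)$. This gives the first claim. $\square$

### 2.2 Centrality measure and related bounds

Let $B$ be any $\nu$-self-concordant barrier for $\mathcal Q$. For $c\in\mathbb R^m$ and $\mu>0$ we use the measure
$$\delta(p,c;\mu)=\Big\|\frac c\mu+\nabla B(p)\Big\|_p^*,$$
with the threshold $\tau=\frac14$. It vanishes exactly at the $\mu$-center of the linear problem $\min\{c^Tp:p\in\mathcal Q\}$.

**Lemma 2** *Let $\delta(p,c;\mu)\le\tau$ and $z\in\operatorname{int}\mathcal Q$. Put $T=c^T(z-p)/\mu$ and $S=T+B(z)-B(p)$. Then*
$$S\ge-\tfrac1{20},\qquad -\tfrac32\nu\le T\le\tfrac32(S+\nu).$$

*Proof* By Lemma 8(iii), the function $z\mapsto c^Tz/\mu+B(z)$ has a minimizer $p^*$, its value at $p$ exceeds the minimum by less than $\frac1{20}$, and $\|p-p^*\|_p\le\frac13$. This proves the first claim and gives
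$$|c^T(p-p^*)|/\mu\le\tfrac13\big(\sqrt\nu+\tfrac14\big)\le\tfrac\nu2 .$$
Let $t=c^T(z-p^*)/(\nu\mu)$, so that $|T-\nu t|\le\nu/2$. Lemma 8(iv), applied at $p^*$, gives $t>-1$ and
$$S+\tfrac1{20}\ge\nu\big(t-\ln(1+t)\big)\ge\nu\big(\tfrac23t-\tfrac12\big).$$
Both bounds on $T$ follow. $\square$

### 2.3 The centering procedure

Given $c$, $\mu$ and a small $h>0$, we look for an approximate solution $z$ of
$$\frac{(1-h)c+h\nabla g(z)}{\mu}+\nabla B(z)=0. \tag{8}$$
This is the central path equation for the old objective averaged with the gradient at the *new* point. Its left-hand side is the gradient of
$$\phi(z)=\frac{(1-h)c^Tz+h\,g(z)}{\mu}+B(z). \tag{9}$$
The function $\phi$ need not be convex. We only need an approximately stationary point that is reached by descent.

We state the procedure for any function $\phi$ that is the sum of a self-concordant barrier $B$ and a quadratic function with Hessian $K$. Fix $\ell\ge1$ and a tolerance $\xi\in(0,\frac18]$, and put $\rho=\xi/(8\sqrt\ell)$. We assume that at the current point $z$ we can compute a symmetric matrix $H$ and a vector $f$ with
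$$\nabla^2B(z)\preceq H\preceq\ell\,\nabla^2B(z),\qquad \|f-\nabla\phi(z)\|_z^*\le\rho/2. \tag{10}$$
A *step* replaces $z$ by $z+d$, where $d$ is chosen as follows.

- If $K+4H\succ0$, solve the regularized Newton system
$$(K+4H)\,d=-f. \tag{11}$$
If $\|d\|_H>\frac12$, shorten $d$ so that $\|d\|_H=\frac12$.
- Otherwise, take $d$ with $d^T(K+4H)d\le0$, $f^Td\le0$ and $\|d\|_H=\frac12$.

One attempted Cholesky factorization of $K+4H$ decides the case and provides $d$. The procedure stops after the first step with $\|d\|_H\le\rho$.

**Lemma 3** *All points of the procedure are interior points. After $j$ steps, the change of $\phi$ is at most $\rho^2(1-j/2)$. If the procedure stops at $z^+$, then $\|\nabla\phi(z^+)\|_{z^+}^*\le\xi$.*

*Proof* Put $N=\|d\|_H$, so that $\|d\|_z\le N\le\frac12$. In every case $f^Td+\frac12d^T(K+4H)d\le0$. By Lemma 8(ii), $z+d$ is an interior point and
$$\phi(z+d)-\phi(z)\le f^Td+\tfrac12d^TKd+N^2+\tfrac12\rho N\le-N^2+\tfrac12\rho N.$$
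The right-hand side is at most $-\rho^2/2$ if $N>\rho$, and at most $\rho^2/16$ in the last step. This proves the bound on $\phi$.

The last step solves (11) and is not shortened. Therefore
$$\nabla\phi(z+d)=\big(\nabla\phi(z)-f\big)-4Hd+\big(\nabla B(z+d)-\nabla B(z)\big).$$
By (10) and Lemma 8(ii), the dual norm of this vector at $z+d$ is at most
$$\frac{\rho/2+4\sqrt\ell\,\rho+2\rho}{1-\rho}\le\xi .\qquad\square$$

## 3 The IPA and its analysis

In this section $\xi=\frac18$, so $\rho^2=2^{-12}/\ell$.

> **Algorithm 1: IPA for sufficient LCPs with an averaged objective**
>
> **Input**
> the reduced problem of a $\mathcal P_*(\kappa)$-LCP, the point $p^0$ and the accuracy $\varepsilon$;
> a $\nu$-self-concordant barrier $B$ for $\mathcal Q$;
> averaging parameter $h=\frac1{4\sqrt\nu}$ and barrier update parameter $\theta=\frac h{2\Lambda}$.
>
> **Output**
> $p\in\operatorname{int}\mathcal Q$ with $g(p)\le\varepsilon$.
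>
> **begin**
> 1. Put $\mu_0:=g_0/\nu$. Take an approximation $c^0$ of $-\mu_0\nabla B(p^0)$ with $\delta(p^0,c^0;\mu_0)\le\tau$. Set $(p,c,\mu):=(p^0,c^0,\mu_0)$.
> 2. **while** $g(p)>\varepsilon$ **do**
>    - run the centering procedure on (9), starting from $p$, and replace $p$ by the result;
>    - $c:=(1-h)c+h\nabla g(p)$;
>    - **if** $g(p)\le15\Lambda\nu\mu$ **then** $\mu:=(1-\theta)\mu$.
>
> **end**

An *iteration* is one pass through the loop. We shall use $h^2\nu=\frac1{16}$, $h\le\frac14$ and $\theta\le\frac h4$.

### 3.1 Analysis of one iteration

The first theorem shows that the iterations can be repeated. It also bounds the change of the potential
$$\Phi(p,\mu)=\frac{g(p)}\mu+B(p).$$

**Theorem 1** *Suppose that $\delta(p,c;\mu)\le\tau$ at the start of an iteration. Then the centering procedure stops after a finite number $j$ of steps, and the new values satisfy $\delta(p^+,c^+;\mu^+)\le\tau$. Moreover, with $D=g(p^+)-g(p)-c^T(p^+-p)$,*
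$$D\le h\nu\mu, \tag{12}$$
$$c^T(p^+-p)+\omega hD\le2\nu\mu\qquad\text{for all }\omega\in[\tfrac32,2], \tag{13}$$
$$\Phi(p^+,\mu^+)-\Phi(p,\mu)\le9h\nu-\frac{\rho^2j}{2h}. \tag{14}$$

*Proof* In the notation of Lemma 2, every interior point $z$ satisfies
$$\phi(z)-\phi(p)\ge-\frac{hg(p)}\mu+S-hT\ge-\frac{hg(p)}\mu+\big(1-\tfrac32h\big)S-\tfrac32h\nu .$$
So $\phi$ is bounded below, and by Lemma 3 the procedure stops.

Since $\nabla\phi(p^+)=c^+/\mu+\nabla B(p^+)$, we have $\delta(p^+,c^+;\mu)\le\frac18$. By Lemma 8(i),
$$\delta(p^+,c^+;\mu^+)\le\frac{\frac18+\theta\sqrt\nu}{1-\theta}\le\frac15<\tau .$$

Now take $S$ and $T$ at $z=p^+$. Then
$$\frac{hD}\mu+S=\phi(p^+)-\phi(p)\le\rho^2\Big(1-\frac j2\Big). \tag{15}$$
Hence $hD/\mu\le\rho^2+\frac1{20}\le h^2\nu$, which is (12). Next, (15) and Lemma 2 give
$$T+\frac{\omega hD}\mu\le\tfrac32(S+\nu)+\omega(\rho^2-S)\le\tfrac32\nu+\tfrac1{40}+2\rho^2\le2\nu,$$
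which is (13). Finally,
$$\Phi(p^+,\mu)-\Phi(p,\mu)=\frac D\mu+S=\frac1h\Big(\frac{hD}\mu+S-(1-h)S\Big)\le h\nu-\frac{\rho^2j}{2h}.$$
If $\mu$ is reduced, then $g(p^+)\le15\Lambda\nu\mu$. The update therefore adds at most $15\Lambda\nu\theta/(1-\theta)\le8h\nu$ to $\Phi$. This proves (14). $\square$

### 3.2 Complexity analysis

Denote the values after $k$ iterations by $p^k,c^k,\mu_k$, and the total number of steps in these iterations by $J_k$. A single iteration may need many steps, but the potential controls their sum.

**Lemma 4** *For every $k$,*
$$\frac{y(p^k)}2+\frac{\rho^2J_k}{2h\nu}\le9hk+1+\ln(4\chi\Lambda).$$

*Proof* Put $y=y(p^k)$. By Lemmas 1(iii) and 8(v),
$$B(p^0)-B(p^k)\le\nu\ln(2\chi\Lambda y)\le\nu\Big(\ln(4\chi\Lambda)+\frac y2-1\Big).$$
Also $g(p^k)/\mu_k\ge\nu(y-1)$ and $g_0/\mu_0=\nu$. Consequently,
$$\Phi(p^k,\mu_k)-\Phi(p^0,\mu_0)\ge\nu\Big(\frac y2-1-\ln(4\chi\Lambda)\Big).$$
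Compare this with the sum of the inequalities (14). $\square$

The next lemma is the main estimate. It shows that after an initial period, $\mu$ is reduced in every iteration.

**Lemma 5** *There is $k_1=O(\Lambda\sqrt\nu\,\ln(\nu\chi\Lambda))$ such that $g(p^k)\le15\Lambda\nu\mu_k$ for all iterates with $k\ge k_1$.*

*Proof* **The averaged sequence.** Define
$$\bar p^0=p^0,\qquad \bar p^{k+1}=(1-h)\bar p^k+hp^{k+1},\qquad \gamma_k=(1-h)^k,\qquad b=c^0-\nabla g(p^0).$$
The points $\bar p^k$ lie in $\operatorname{int}\mathcal Q$. Since $\nabla g$ is affine, induction gives
$$c^k=\nabla g(\bar p^k)+\gamma_kb. \tag{16}$$
We omit the index $k$ and mark the index $k+1$ by a plus sign. Put
$$u=g(\bar p),\qquad d=p-\bar p,\qquad E=d^TCd-\gamma\,b^Td .$$
Expanding $g$ at $\bar p$ and using (16), we get
$$g(p)=u+c^Td+E. \tag{17}$$
Let $d'=p^+-\bar p$. The same expansion of $g(p^+)$ shows that $d'^TCd'-\gamma b^Td'=E+D$. Since $d^+=(1-h)d'$ and $\bar p^+=\bar p+hd'$, we obtain
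$$E^+=(1-h)^2(E+D), \tag{18}$$
$$u^+=u+h\,c^Td'+h^2(E+D)-h(1-h)\gamma\,b^Td'. \tag{19}$$
Initially $E=0$, and $(1-h)^2(1+h)\le1-\theta$. Hence (12) and (18) give, by induction,
$$E\le\nu\mu. \tag{20}$$

**The terms containing $b$.** We have $\|c^0\|^*_{p^0}\le2\sqrt\nu\,\mu_0$. By Lemmas 1(iii) and 8(v), every $z\in\mathcal Q$ satisfies
$$|b^T(z-p^0)|\le2\sqrt\nu\,\mu_0\cdot3\nu\chi\Lambda y(z)+\Lambda y(z)g_0\le7\sqrt\nu\,\chi\Lambda\,y(z)\,g_0 .$$
Let $p'$ be the point that Lemma 1(i) assigns to $\bar p$, and put
$$Y_k=18h(k+1)+2+2\ln(4\chi\Lambda).$$
By Lemmas 4 and 1, the value of $y$ at each of $p^+$, $\bar p$ and $p'$ is at most $\Lambda Y_k$. Furthermore,
$$\frac{\gamma_k\,g_0}{\nu\mu_k}\le\Big(\frac{1-h}{1-\theta}\Big)^k\le e^{-hk/2}.$$
Thus there is a number $P\ge2$ with $P=O(\sqrt\nu\,\chi^2\Lambda^3)$, independent of $k$, such that
$$\gamma\,|b^Td'|\le\tfrac12\epsilon_k\nu\mu,\qquad \gamma\,|b^T(p'-\bar p)|\le\tfrac12\epsilon_k\nu\mu,\qquad\text{where }\epsilon_k=Pe^{-hk/4}. \tag{21}$$

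**A contraction.** Lemma 2 gives $c^T(p-p')\le\frac32\nu\mu$. Together with (16), (21) and Lemma 1(i), this yields
$$c^Td=c^T(p-p')+c^T(p'-\bar p)\le-\frac u\Lambda+\frac{3+\epsilon_k}2\,\nu\mu. \tag{22}$$
Let $\Psi=u+h^2E$ and $\omega=1+(1-h)^2\in[\frac32,2]$. By (18) and (19),
$$\Psi^+=\Psi+h\,c^Td+h^2(1-h)^2E+h\big(c^T(p^+-p)+\omega hD\big)-h(1-h)\gamma\,b^Td'.$$
We bound the last four terms by (22), (20), (13) and (21), respectively. Using also $u\ge\Psi-h^2\nu\mu$, we arrive at
$$\Psi^+\le(1-2\theta)\Psi+h(5+\epsilon_k)\nu\mu .$$
Put $R_k=\Psi_k/(\Lambda\nu\mu_k)$, and recall that $(1-\theta)\mu\le\mu^+\le\mu$. For every number $v\ge2(5+\epsilon_k)$ the last inequality implies
$$\max\{0,R_{k+1}-v\}\le\frac{1-2\theta}{1-\theta}\max\{0,R_k-v\}\le(1-\theta)\max\{0,R_k-v\}. \tag{23}$$

**Conclusion.** Since $R_0=1/\Lambda$, inequality (23) with $v=10+2P$ shows that $R_k\le10+2P$ for all $k$. For $k\ge k_0:=\lceil4h^{-1}\ln P\rceil$ we have $\epsilon_k\le1$, so (23) holds with $v=12$. Therefore $R_k\le13$ for all
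$$k\ge k_1:=k_0+\lceil\theta^{-1}\ln(2P)\rceil .$$
For these $k$, relations (17), (20), (22) and $u\ge0$ give
$$g(p)=\Psi+c^Td+(1-h^2)E\le(13\Lambda+3)\nu\mu\le15\Lambda\nu\mu .\qquad\square$$

**Theorem 2** *Let $M\in\mathcal P_*(\kappa)$ and $(x^0,s^0)\in\mathcal F^+$. Let $B$ be a $\nu$-self-concordant barrier for $\mathcal Q$ whose derivatives are available as in (10). Then Algorithm 1 finds $p\in\operatorname{int}\mathcal Q$ with $g(p)\le\varepsilon$ after a total of*
$$O\Big(\ell\,(1+\kappa)\sqrt\nu\,\log\frac{\nu\chi\Lambda g_0}{\varepsilon}\Big)$$
*steps.*

*Proof* By Lemma 5, $g(p^{k+1})\le15\Lambda\nu\mu_{k+1}\le15\Lambda\nu\mu_k$ for $k\ge k_1$. So $\mu$ is reduced in each of these iterations, and
$$g(p^k)\le15\Lambda g_0(1-\theta)^{k-k_1}\qquad(k\ge k_1).$$
The algorithm thus stops after $k\le k_1+\lceil\theta^{-1}\ln(15\Lambda g_0/\varepsilon)\rceil$ iterations, where $\theta^{-1}=8\Lambda\sqrt\nu$. Lemma 4 gives $J_k=O\big(\ell\,(k+\sqrt\nu\ln(\chi\Lambda))\big)$. $\square$

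For $A=I$ and the logarithmic barrier we have $\nu=2n$ and $\ell=1$. Theorem 2 then recovers the factor $(1+\kappa)\sqrt n$ of (3).

## 4 The barrier and the cost of a step

We count exact real operations, with roots, exponentials and logarithms at unit cost.

### 4.1 The Lewis weight barrier

Put $\beta=1/(2+\ln 2n)$ and $\alpha=1-\beta$. For $\eta\in\operatorname{int}\mathcal K^*$ let $A_\eta=\operatorname{diag}(A\eta)^{-1}A$. Let $w$ be the vector of Lewis weights of $A_\eta$ with exponent $2/\beta$ (see Lemma 9), and let $W=\operatorname{diag}(w)$.

The next lemma is due to Lee and Sidford [11], who obtain a smaller power of the logarithm. We include a proof because we need it for a cone.

**Lemma 6** *There are a number $\Gamma\ge1$ with $\Gamma=O(\log^8n)$ and a logarithmically homogeneous self-concordant barrier $\psi$ for $\mathcal K^*$, with parameter $\nu_0=2\Gamma m$, such that*
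$$\nabla\psi(\eta)=-2\Gamma A_\eta^Tw,\qquad H_\eta\preceq\nabla^2\psi(\eta)\preceq\Big(1+\frac2\beta\Big)H_\eta,\qquad H_\eta:=2\Gamma A_\eta^TWA_\eta. \tag{24}$$
*Moreover, $\|u\|_\infty\le4\|u\|_W$ for every $u$ in the range of $A_\eta$.*

*Proof* For $z\in\mathbb R^n$ define
$$F_0(z)=\ln\det\big(A^T\operatorname{diag}(e^z)A\big),\qquad F(z)=\max_{\zeta\in\mathbb R^n}\Big\{F_0(z+\alpha\zeta)-\alpha\sum_ie^{\zeta_i}\Big\},$$
and put $\psi(\eta)=\Gamma F(-2\ln A\eta)$.

Let $\Pi$ be the orthogonal projector onto the range of $\operatorname{diag}(e^{(z+\alpha\zeta)/2})A$. At $z+\alpha\zeta$, the first three derivatives of $F_0$ in a direction $v$, with $V=\operatorname{diag}(v)$, are
$$\operatorname{tr}\Pi V,\qquad \operatorname{tr}\Pi V^2-\operatorname{tr}(\Pi V)^2,\qquad \operatorname{tr}\Pi V^3-3\operatorname{tr}\Pi V\Pi V^2+2\operatorname{tr}(\Pi V)^3 .$$
The maximized expression is concave in $e^\zeta$, and it is stationary when $e^{\zeta_i}=\Pi_{ii}$ for all $i$. So at $z=-2\ln A\eta$ the maximizer is $\zeta=\ln w$. There the third derivative above is at most $6\|v\|_\infty\|v\|_W^2$ in absolute value. The Hessian of $F_0$ is $G=W-\Pi\circ\Pi$, and $0\preceq G\preceq W$.

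We first prove the last claim. The vector $W^{\alpha/2}u$ lies in the range of $\Pi$, and $\Pi_{ii}=w_i\le1$. Hence $\|u\|_\infty^2\le\sum_iw_i^\alpha u_i^2$. If $w_i\le(2n)^{-2}$, then $w_i^\alpha\le1/(2n)$. Otherwise $w_i^\alpha\le e^2w_i$. It follows that $\|u\|_\infty^2\le2e^2\|u\|_W^2\le16\|u\|_W^2$.

Since $W-\alpha G\succ0$, the maximizer depends smoothly on $z$. Let $\zeta'$ be its derivative in the direction $u$, and put $v=u+\alpha\zeta'$. Differentiating the stationarity condition gives $\zeta'=W^{-1}Gv$. The operator $W^{-1}G$ is self-adjoint for the inner product defined by $W$, with spectrum in $[0,1]$. Therefore
$$\|\zeta'\|_W\le\|v\|_W\le\|u\|_W/\beta,\qquad u^TW\zeta'\ge0 .$$
Also
$$|\zeta'_i-v_i|=|(\Pi V\Pi)_{ii}|/w_i\le\|\Pi V\Pi\|\le\|v\|_W,\qquad \beta v=u+\alpha(\zeta'-v).$$
Thus $\|v\|_\infty$ and $\|\zeta'\|_\infty$ are $O(\beta^{-2}\|u\|_W)$.

By the stationarity condition and its derivative, higher derivatives of $\zeta$ do not enter the first three derivatives of $F$. We get $\nabla F=w$, $\nabla^2F\,u=W\zeta'$ and
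$$D^3F[u,u,u]=D^3F_0[v,v,v]-\alpha\sum_iw_i(\zeta_i')^3=O(\beta^{-4}\|u\|_W^3).$$
Along a direction $d$, with $u=A_\eta d$, the chain rule now gives
$$\psi'=-2\Gamma w^Tu,\qquad \psi''=2\Gamma\big(\|u\|_W^2+2u^TW\zeta'\big),$$
$$\psi'''=-\Gamma\big(8D^3F[u,u,u]+12(u^2)^TW\zeta'+4w^Tu^3\big)=O(\Gamma\beta^{-4}\|u\|_W^3).$$
This proves (24). It also proves $|\psi'''|\le2(\psi'')^{3/2}$ when $\Gamma$ is a large enough constant multiple of $\beta^{-8}$.

Finally, $F\ge F_0-n$, and $A$ has no zero row. By the Cauchy–Binet formula, $\psi$ therefore tends to infinity at the boundary of $\mathcal K^*$. The definition gives $\psi(t\eta)=\psi(\eta)-2\Gamma m\ln t$. $\square$

Let $\psi_*(p)=\max_\eta\{-p^T\eta-\psi(\eta)\}$. By Lemma 8(vi),
$$B(p)=\psi_*(p)+\psi(Cp+a) \tag{25}$$
is a self-concordant barrier for $\mathcal Q$ with parameter $\nu=2\nu_0=O(r\log^8n)$.

### 4.2 Complexity in terms of the rank

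**Theorem 3** *Let $M\in\mathcal P_*(\kappa)$ have rank $r$, let $\kappa$ and $(x^0,s^0)\in\mathcal F^+$ be given, and put $\mathcal L=\log(\chi\Lambda g_0/\varepsilon)$. Algorithm 1 with the barrier (25) yields an $\varepsilon$-solution of (1) after*
$$O\big((1+\kappa)\sqrt r\,\log^5n\cdot\mathcal L\big)$$
*steps. Each step needs $\tilde O(1)$ products and factorizations of matrices of size at most $n\times m$, hence $\tilde O(nr^2)$ operations. Computing $A$, $C$ and $a$ takes $O(n^2r)$ operations. The remaining initialization and the recovery of $(x,s)$ cost as much as $\tilde O(\sqrt r\log\chi)$ steps.*

*Proof* Gaussian elimination gives $A$, $C$ and $a$. We show that (10) can be met with $\ell=O(\log n)$ at the stated cost. The number of steps then follows from Theorem 2, since $\log\nu=O(\log\chi)$.

**Derivatives of $\psi$.** Suppose that $\hat w$ approximates $w$ with relative error $\epsilon\le\frac12$. By (24), replacing $w$ by $\hat w$ changes the gradient by at most $\epsilon\sqrt{\nu_0}$ in the local dual norm, and it changes $H_\eta$ by at most a constant factor. By Lemma 9, an inverse polynomial $\epsilon$ is reached with $\tilde O(1)$ computations of leverage scores. So (10) is available for $\psi$ with $\ell=O(\log n)$.

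**Derivatives of $\psi_*$.** Together with the current point $z$ we keep a point $\eta$ satisfying
$$\|z+\nabla\psi(\eta)\|_\eta^*\le\xi_0, \tag{26}$$
where $\xi_0\le\frac18$ is a sufficiently small constant multiple of $(\log n)^{-1/2}$. By Lemma 8(vi), the gradient and Hessian of $\psi_*$ at $\hat z=-\nabla\psi(\eta)$ are $-\eta$ and $\nabla^2\psi(\eta)^{-1}$. Condition (26) says that $z$ has local distance at most $\xi_0$ from $\hat z$.

By Lemma 8(ii), $-\eta$ approximates $\nabla\psi_*(z)$ with error $O(\xi_0)$ in the local dual norm, and $H_\eta^{-1}$ approximates $\nabla^2\psi_*(z)$ within a factor $O(\log n)$. Adding the second term of (25) and scaling the matrix gives (10) for $B$.

A step moves $z$ by at most $\frac12$ in the local norm of $\psi_*$. Afterwards the left-hand side of (26) is at most $\frac34$. By Lemma 8(iii), $\eta$ then minimizes $z^T\eta+\psi(\eta)$ up to an error less than $1$. We apply the centering procedure to this function with tolerance $\xi_0$. By Lemma 3 it restores (26) in $O(\log^2n)$ steps.

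**Initialization.** We need (26) for $z=p^0$, and we use the standard auxiliary path [14]. Let
$$\Sigma=\{\eta\in\mathcal K^*:(p^0)^T\eta=\nu_0\},$$
and let $\eta^0\in\Sigma$ be a positive multiple of $Cp^0+a$. Every $\eta\in\Sigma$ satisfies $A\eta\le\chi A\eta^0$. So $\Sigma$ is bounded, and Lemma 8(v) gives $\|\eta-\eta^0\|_{\eta^0}\le3\nu_0\chi$ on $\Sigma$.

Let $f^0$ approximate $-\nabla\psi(\eta^0)$ with error at most $\frac18$. The linear function $(f^0)^T\eta$ varies by $O(\nu_0^{3/2}\chi)$ on $\Sigma$. The same bound therefore holds for its local dual norm on $\Sigma$ at every point.

Starting with $t=1$, we follow the minimizers of $t(f^0)^T\eta+\psi(\eta)$ on $\Sigma$. If the gradient on $\Sigma$ has dual norm at most $\frac18$, then multiplying $t$ by $1-1/(10\sqrt{\nu_0})$ raises this norm to at most $\frac14$. By Lemmas 8(iii) and 3, $O(\log n)$ centering steps restore the bound $\frac18$.

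After $O(\sqrt{\nu_0}\log(\nu_0\chi))$ reductions of $t$, the gradient of $\psi$ itself on $\Sigma$ has dual norm at most $\frac14$. Since $\nabla\psi(\eta)^T\eta=-\nu_0$, the minimizer of $\psi$ on $\Sigma$ also minimizes $(p^0)^T\eta+\psi(\eta)$ on the whole cone. One more run of the centering procedure gives (26).

**Recovery.** Let $p$ be the output and let $\eta$ satisfy (26) for $z=p$. Compute weights $\hat w$ with relative error at most $\xi_0/\sqrt{\nu_0}$, solve
$$2\Gamma A_\eta^T\operatorname{diag}(\hat w)A_\eta\,d=p-2\Gamma A_\eta^T\hat w,$$
and put $u=A_\eta d$ and $x=2\Gamma\hat w(e+u)/(A\eta)$. Then $A^Tx=p$ exactly.

The right-hand side of the system has dual norm at most $2\xi_0$ at $\eta$. By Lemma 6,
$$\|u\|_\infty\le4\|u\|_W=O(\xi_0\sqrt{\log n}),$$
which is less than $1$ by the choice of $\xi_0$. Hence $x>0$. Also $s=Mx+q=A(Cp+a)>0$ and $x^Ts=g(p)\le\varepsilon$. $\square$

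We finish with the result under the hypotheses of [5, Theorem 2].

**Corollary 1** *Let $M\in\mathcal P_*(\kappa)$ have rank $r$, let $(x^0,s^0)\in\mathcal F^+$, and let $\hat\mu\ge\varepsilon$. Suppose that $v=\sqrt{x^0s^0/\hat\mu}$ satisfies*
$$v>\tfrac12e,\qquad \Big\|\frac{v-v^2}{2v-e}\Big\|<\frac1{4\kappa+2}.$$
*Then Algorithm 1, with the better of the logarithmic barrier and the barrier (25), yields an $\varepsilon$-solution in*
$$O\Big((1+\kappa)\,\min\{\sqrt n,\ \sqrt r\log^5n\}\,\log\frac{n(2+\kappa)\hat\mu}{\varepsilon}\Big)$$
*steps.*

*Proof* Each coordinate satisfies $2|v_i-v_i^2|<2v_i-1$, which implies $\frac12<v_i^2<3$. So $\chi\le6n$ and $g_0\le3n\hat\mu$. Apply Theorem 3, or Theorem 2 with $A=I$. $\square$

## 5 Conclusions

For $\mathcal P_*(\kappa)$-LCPs with a strictly feasible starting point, the factor $\sqrt n$ in the classical iteration bound can be replaced by $\sqrt\nu$, where $\nu$ is the parameter of any self-concordant barrier of the reduced feasible set. The Lewis weight barrier gives $\sqrt{\operatorname{rank}M}$ up to logarithmic factors. The result is theoretical: the constants and logarithmic factors are large, and we have made no numerical experiments.

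Darvay, Illés and Majoros [5] asked whether a short-step IPA can have a threshold $\tau$ that does not depend on $\kappa$. Algorithm 1 uses $\tau=\frac14$. However, it measures proximity to the center of a linearized problem, so it does not settle the question for the classical central path.

Our bound is linear in $\kappa$, and we leave open whether the factor $\sqrt r$ can be combined with the square-root dependence on $\kappa$ obtained in [12]. It would also be useful to cover sums of a diagonal matrix and a matrix of low rank.

## A Appendix

### A.1 Notations

- Products, quotients and scalar functions of vectors are taken componentwise. As a vector, $e$ is the all-one vector.
- $\Pi\circ\Pi$ is the entrywise square of the matrix $\Pi$.
- $\|d\|_H=(d^THd)^{1/2}$ for a positive definite matrix $H$.
- For the barrier $B$ under consideration, $\|\cdot\|_p$ and $\|\cdot\|_p^*$ are the norms defined by $\nabla^2B(p)$ and by its inverse.
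- $\tilde O$ hides factors polynomial in $\log n$. All other hidden constants are absolute.

### A.2 Known results used in the paper

**Lemma 7** ([10]; see also [5, Theorem 3]) *If $M\in\mathcal P_*(\kappa)$ and $\mathcal F^+\ne\emptyset$, then every positive vector equals $xs$ for exactly one $(x,s)\in\mathcal F^+$.*

**Lemma 8** ([13, Chapter 4], [14, Chapter 2]) *Let $B$ be a $\nu$-self-concordant barrier for a closed convex set $\mathcal Q$ that contains no line, and let $p\in\operatorname{int}\mathcal Q$.*

*(i) We have $\nu\ge1$ and $\|\nabla B(p)\|_p^*\le\sqrt\nu$.*

*(ii) If $N=\|d\|_p<1$, then $p+d\in\operatorname{int}\mathcal Q$ and*
$$(1-N)^2\nabla^2B(p)\preceq\nabla^2B(p+d)\preceq\frac{\nabla^2B(p)}{(1-N)^2},\qquad \|\nabla B(p+d)-\nabla B(p)\|_p^*\le\frac N{1-N}.$$
*If $N\le\frac12$, then $B(p+d)\le B(p)+\nabla B(p)^Td+N^2$.*

*(iii) Let $\phi$ be the sum of $B$ and a linear function, and let $\lambda=\|\nabla\phi(p)\|_p^*<1$. Then $\phi$ has a minimizer $p^*$, and*
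$$\phi(p)-\phi(p^*)\le-\lambda-\ln(1-\lambda),\qquad \|p-p^*\|_p\le\frac\lambda{1-\lambda}.$$

*(iv) For $z\in\operatorname{int}\mathcal Q$, the number $t=-\nabla B(p)^T(z-p)/\nu$ satisfies $t>-1$ and $B(z)\ge B(p)-\nu\ln(1+t)$.*

*(v) If $t\ge1$ and both $z$ and $p-(z-p)/t$ lie in $\mathcal Q$, then $\|z-p\|_p\le3\nu t$ and $B(p)\le B(z)+\nu\ln(1+t)$.*

*(vi) Barrier parameters add under sums and do not increase under affine substitutions. If $\psi$ is a logarithmically homogeneous self-concordant barrier for $\mathcal K^*$ with parameter $\nu_0$, then $\psi_*$ is one for $\mathcal K$ with the same parameter. For $z=-\nabla\psi(\eta)$,*
$$z^T\eta=\nu_0,\qquad \nabla\psi_*(z)=-\eta,\qquad \nabla^2\psi_*(z)=\nabla^2\psi(\eta)^{-1}.$$

The *leverage scores* of a matrix are the diagonal entries of the orthogonal projector onto its range. For an $n\times m$ matrix they can be computed in $O(nm^2)$ operations.

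**Lemma 9** ([8]; see also [11]) *Let $A\in\mathbb R^{n\times m}$ have independent columns and no zero row, and let $t\ge4$. There is a unique positive vector $w$, the vector of Lewis weights with exponent $t$, that equals the vector of leverage scores of $\operatorname{diag}(w)^{1/2-1/t}A$. It can be approximated deterministically with relative error $\epsilon$ by computing the leverage scores of row-scaled copies of $A$. The number of copies is polynomial in $t$ and $\log(n/\epsilon)$.*

## References

1. Bach, F.: Duality between subgradient and conditional gradient methods. SIAM J. Optim. **25**, 115–129 (2015)
2. Censor, Y., Zenios, S.A.: Proximal minimization algorithm with $D$-functions. J. Optim. Theory Appl. **73**, 451–464 (1992)
3. Cottle, R.W., Pang, J.-S., Venkateswaran, V.: Sufficient matrices and the linear complementarity problem. Linear Algebra Appl. **114/115**, 231–249 (1989)
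4. Darvay, Zs.: New interior point algorithms in linear programming. Adv. Model. Optim. **5**(1), 51–92 (2003)
5. Darvay, Zs., Illés, T., Majoros, Cs.: Interior-point algorithm for sufficient LCPs based on the technique of algebraically equivalent transformation. Optim. Lett. **15**, 357–376 (2021)
6. de Klerk, E., E.-Nagy, M.: On the complexity of computing the handicap of a sufficient matrix. Math. Program. **129**, 383–402 (2011)
7. E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)
8. Fazel, M., Lee, Y.T., Padmanabhan, S., Sidford, A.: Computing Lewis weights to high precision. In: Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (2022)
9. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Quart. **3**, 95–110 (1956)
10. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science **538**. Springer, Berlin (1991)
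11. Lee, Y.T., Sidford, A.: Solving linear programs with $\tilde O(\sqrt{\text{rank}})$ linear system solves. arXiv:1910.08033 (2019)
12. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
13. Nesterov, Yu.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
14. Nesterov, Yu., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
15. Väliaho, H.: $P_*$-matrices are just sufficient. Linear Algebra Appl. **239**, 103–108 (1996)
16. Ye, Y.: On the complexity of approximating a KKT point of quadratic programming. Math. Program. **80**, 195–211 (1998)
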